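# Constrained Existence of Weak Subgame Perfect Equilibria in Pushdown Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study turn-based multiplayer games played with pure strategies on the configuration graph of a pushdown system. The constrained existence problem asks for an equilibrium whose payoff lies between two thresholds. For weak subgame perfect equilibria (weak SPEs), and for all prefix-independent gain functions with finitely many values, we reduce this problem to a one-player question: does a pushdown system have a run with a given payoff? We solve this question for Boolean combinations of Büchi conditions and mean-payoff thresholds, in any number of dimensions. Constrained existence of weak SPEs is therefore decidable for these objectives, although for Nash equilibria and SPEs it is undecidable with two players and a single threshold. The restriction to finitely many payoffs is needed: when the gains are the mean payoffs themselves, the problem is undecidable, while an ε-relaxation remains decidable. Finally, the problem is 2EXPTIME-complete for Büchi, Co-Büchi, Parity, Muller, Rabin, and Streett objectives. It is EXPTIME-complete for these objectives with any fixed number of at least two players, and for Explicit Muller objectives.

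## 1 Introduction

*Two-player zero-sum pushdown games* model the synthesis of reactive programs with recursive procedures. They can be solved for parity objectives [24], but become undecidable as soon as a player must keep a long-run average above a threshold [13]. When a system has several components with goals of their own, one looks for equilibria of a *multiplayer* game. *Nash equilibria* (NEs) and *subgame perfect equilibria* (SPEs) inherit this undecidability, because checking that a threat deters a player amounts to solving a zero-sum game.

A *weak SPE* [9] only has to resist deviations that change a strategy on finitely many histories. Brihaye, Bruyère, Goeminne and Raskin [8] studied the *constrained existence problem* for weak SPEs on finite graphs, and motivated the notion by its algorithmic simplicity. For the main classes of objectives, later work found no gain in complexity. The problem is NP-complete for both weak SPEs and SPEs, with parity objectives [6, 8] as well as with mean-payoff gains [5, 7].

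The fixpoint algorithm of [8] does have a special feature: it only ever searches for single plays, and never solves a zero-sum game. We show that this feature can be preserved in the presence of a stack, where it makes the difference between decidability and undecidability.

**Main contributions.** All gain functions below are prefix-independent and depend on the sequence of control states.

- For gain functions with *finitely many values*, we reduce the constrained existence problem for weak SPEs in pushdown games to the existence of a run with a given payoff (Theorem 10). No regularity of the gain functions is assumed. The reduction computes a finite automaton that gives the weak SPE payoffs of all configurations.
- The problem is *decidable* when the objectives are Boolean combinations of Büchi conditions and mean-payoff thresholds (Theorem 11). For NEs and SPEs it is undecidable in the same games. The main step is to show that the mean-payoff vectors of the runs of a pushdown system form an effectively semi-algebraic set (Proposition 12).
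- When the gains are the *real-valued* mean payoffs, the problem is undecidable. For every $\varepsilon>0$, it can be solved up to an error $\varepsilon$ in the payoffs and in the incentives (Theorem 15).
- We give the exact complexity for the prefix-independent ω-regular objectives of [8] (Theorem 16). For Büchi objectives it rises from P on finite graphs [17] to 2EXPTIME.

**Related work.** Our starting point is the characterization of weak SPE payoffs in [8], which builds on [11] and is close to the self-generating sets of [1]. On a pushdown graph, the procedure of [8] need not terminate. We run it on the transition table of an automaton instead. Summarizing a stack by what can be achieved after popping it is classical for zero-sum games [20, 24], and storing such summaries on the stack comes from [15]. The new point is that the summaries can be computed from one-player questions alone.

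Chatterjee and Velner solved one-player pushdown games for one mean-payoff threshold [13] and for conjunctions of lower bounds [14]. We need lower and upper bounds together, because a deviator must lose while other players win. On finite graphs, such combinations are treated in [2]. Their zero-sum version is undecidable [23], so a separation between weak SPEs and NEs with many weight functions can already be derived from [2, 8, 23]. With a stack, one weight function suffices.

SPEs with general ω-regular preferences are studied on finite graphs in [10]. Our lower bounds use the exit moves of Ummels [22], and a stack encoding of computations as in [4]. We know of no earlier algorithm for weak SPEs in pushdown games with mean-payoff conditions.

**Structure of the paper.** Section 2 defines the games and the problems. Section 3 characterizes weak SPE payoffs and proves the reduction. Section 4 treats mean payoffs, and Section 5 treats ω-regular objectives. Section 6 concludes.

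## 2 Preliminaries

**Multiplayer pushdown games.** A *pushdown system* $\mathcal S$ has a finite set $Q$ of states, a finite stack alphabet $\Gamma$ with a bottom symbol $\bot$, and a finite set of *rules* $(q,\gamma,q',op)$. The operation $op$ is $\mathrm{pop}$, $\mathrm{skip}$, or $\mathrm{push}(\gamma')$. The symbol $\bot$ is never pushed or popped.

A *configuration* is a pair $(q,s\gamma)$, with the top of the stack on the right. Its *head* is $(q,\gamma)$. The rules at this head define its successors as usual. A *run* is a path of configurations, and its *trace* is its sequence of states. An initial configuration $(q_0,\bot)$ is fixed.

**Definition 1 (Pushdown game).** A *pushdown game* consists of a pushdown system with a rule at every head, a partition $(Q_i)_{i\in\Pi}$ of $Q$ among a finite set $\Pi$ of players, and *gain functions* $\mathrm{Gain}_i:Q^\omega\to\mathbb R$. Player $i$ owns the configurations with a state in $Q_i$. A *play* is an infinite run. Its *payoff* is the vector of the gains of its trace.

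Throughout, gains are *prefix-independent*: $\mathrm{Gain}_i(h\rho)=\mathrm{Gain}_i(\rho)$ for all $h\in Q^*$. They are *finite-valued* if all payoffs lie in a given finite set $P\subseteq\mathbb Q^\Pi$. An *objective* is a gain function with values in $\{0,1\}$, and a player *wins* when his gain is 1. A *sink* is a state whose only rules are skips to itself.

Let $\mathrm{Inf}(\rho)$ be the set of states occurring infinitely often in $\rho$. A *Büchi* objective asks that $\mathrm{Inf}(\rho)$ meet a given set, and a *Co-Büchi* objective that it avoid a given set. Parity, Muller, Explicit Muller, Rabin, and Streett objectives are as in [8], with $Q$ as the set of vertices. They all depend only on $\mathrm{Inf}(\rho)$.

A *weight function* $w:Q\to\mathbb Q$ is extended additively to finite words. The *mean payoff* of $\rho=\rho_0\rho_1\dots$ is
$$\mathrm{MP}_w(\rho)=\liminf_{t\to\infty}\tfrac1t\,w(\rho_0\dots\rho_{t-1}).$$

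**Definition 2 (Limit gains).** *Limit gains* are finite-valued gains given by weight functions $w_1,\dots,w_d$, with $d\ge 1$, and by first-order formulas $\varphi_{p,S}$ over $(\mathbb R,+,\times,<)$, for $p\in P$ and $S\subseteq Q$. The payoff of $\rho$ is $p$ if and only if $\varphi_{p,\mathrm{Inf}(\rho)}(\mathrm{MP}_{w_1}(\rho),\dots,\mathrm{MP}_{w_d}(\rho))$ holds.

This covers every Boolean combination of Büchi conditions and of strict or non-strict comparisons of mean payoffs with rational constants. Superior limits are obtained by negating the weights.

**Solution concepts.** A *history* is a finite run. A *strategy* of player $i$ chooses a successor after each history that ends in one of his configurations. A *profile* has one strategy per player and determines a play, its *outcome*. The *subgame* after a history is the continuation of the game from that history.

**Definition 3 (Equilibria).** A profile is an *NE* if no player can increase his gain by changing his own strategy. It is an *SPE* if it induces an NE in every subgame. It is a *weak $\varepsilon$-SPE* if, in every subgame, no player can increase his gain by more than $\varepsilon$ by changing his strategy on finitely many histories. A *weak SPE* is a weak $0$-SPE.

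We use the following known results.

- A turn-based game with finitely many players and Borel objectives, on a possibly infinite graph, has an SPE, hence a weak SPE, from every vertex [21].
- Reachability in pushdown systems is decidable in polynomial time, and the set of configurations that have an infinite run is effectively regular [3].
- The Parikh image of a context-free language is effectively semilinear [18].
- The first-order theory of $(\mathbb R,+,\times,<)$ is decidable [19].

**Constraint problem.** We relate two problems, of which the second involves no strategies.

**Definition 4.** The *constraint problem* asks, given a pushdown game and $x,y\in\mathbb Q^\Pi$, whether there is a weak SPE from $(q_0,\bot)$ with a payoff $p$ such that $x\le p\le y$. The *payoff problem* asks, given a pushdown system (possibly with heads that have no rule), gain functions and a vector $p$, whether some infinite run from $(q_0,\bot)$ has payoff $p$.

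Table 1 compares our results with those for finite graphs.

| Gains | Finite graphs [5, 8, 17] | Pushdown games |
|---|---|---|
| Explicit Muller | P-complete | EXPTIME-complete |
| Büchi | P-complete | 2EXPTIME-complete |
| Co-Büchi, Parity, Muller, Rabin, Streett | NP-complete | 2EXPTIME-complete |
| Limit gains | decidable | decidable |
| Real-valued mean payoff | NP-complete | undecidable |

*Table 1: The constraint problem for weak SPEs.*

## 3 Characterization

In this section we first describe weak SPE payoffs as a greatest fixpoint on the infinite configuration graph. We then compute this fixpoint in finitely many steps.

**Good labelings.** A *labeling* $X$ assigns a set $X(v)$ of payoffs to each configuration $v$. Let $W(v)$ be the set of payoffs of the weak SPEs from $v$.

**Definition 5 (Good labeling).** A labeling $X$ is *good* if the following conditions hold whenever $p\in X(v)$ and $v$ belongs to player $i$.

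- (G1) Every successor $v'$ of $v$ has some $p'\in X(v')$ with $p'_i\le p_i$.
- (G2) Some play from $v$ has payoff $p$ and only visits configurations $u$ with $p\in X(u)$.

The next proposition is the characterization of [8] in the form that we need. It does not require finite-valued gains.

**Proposition 6.**

1. The labeling $W$ is good and contains every good labeling.
2. A play with payoff $p$ is the outcome of a weak SPE if and only if, at each of its configurations $u$, with owner $i$, every successor $u'$ other than the next configuration of the play has some $p'\in W(u')$ with $p'_i\le p_i$.

*Proof.* Take a weak SPE with payoff $p$. By prefix-independence, it induces in each subgame a weak SPE from the first configuration of that subgame. Hence $p\in W(u)$ along its outcome. If the owner $i$ of such a configuration $u$ changes his move once and goes to $u'$, the resulting payoff $p'$ belongs to $W(u')$ and satisfies $p'_i\le p_i$. This shows that $W$ is good, and proves the "only if" part of 2.

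Now let $X$ be good and $p\in X(v)$. We define a profile that maintains a *current play*, whose payoff labels all its configurations. The first current play is given by (G2). All players follow the current play. If it has payoff $r$ and player $i$ leaves it for $u'$, we use (G1) to choose $r'\in X(u')$ with $r'_i\le r_i$. The new current play is the one given by (G2) for $r'$ and $u'$.

In every subgame, the outcome is a suffix of the current play. A player who changes his strategy on finitely many histories causes finitely many changes of current play, none of which increases his gain. The profile is thus a weak SPE, and $p\in W(v)$.

Finally, take a play that satisfies the condition in 2. Adding its payoff to $W$ along this play gives a good labeling. The construction above, started with this play, makes it the outcome of a weak SPE. ∎

The procedure of [8] computes $W$ by deleting labels that violate (G1) or (G2). With a stack, this can go on forever.

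**Example 7.** Players 1 and 2 own states $q_1$ and $q_2$. Three sinks $o_1,o_2,o$ have payoffs $(0,1),(1,0),(1,1)$. With $a$ on top of the stack, player $i$ either moves to $o_i$, or pops and moves to $q_{3-i}$. With $\bot$ on top, he moves to $o$. By induction on $k$, we have $W(q_i,\bot a^k)=\{(1,1)\}$. Deleting labels establishes this one height after another, and never finishes. However, the argument is the same at every height, since it only uses the labels one level below.

**Remove-Adjust procedure on tables.** Assume now that the gains are finite-valued. A *type* is a function $\tau:Q\to2^P$. The set $\mathcal T$ of types is ordered by pointwise inclusion. A *table* is a function $f:\mathcal T\times\Gamma\to\mathcal T$. The *entry* $(\tau,\gamma,q,p)$ is *present* if $p\in f(\tau,\gamma)(q)$.

A table is an automaton that reads stacks from the bottom. Let $\hat f$ map the empty word to the empty type, and put $\hat f(s\gamma)=f(\hat f(s),\gamma)$. This defines a labeling
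$$X_f(q,s)=\hat f(s)(q).$$

The *offer* of a rule $(q,\gamma,q',op)$ under a type $\tau$ is the set
$$\begin{cases}\tau(q')&\text{if } op=\mathrm{pop},\\ f(\tau,\gamma)(q')&\text{if } op=\mathrm{skip},\\ f(f(\tau,\gamma),\gamma')(q')&\text{if } op=\mathrm{push}(\gamma').\end{cases}$$

We also define a pushdown system $\mathcal S_{f,p}$ with states $Q$ and stack symbols $[\tau,\gamma]\in\mathcal T\times\Gamma$. If $(\tau,\gamma,q,p)$ is absent, the head $(q,[\tau,\gamma])$ has no rule. Otherwise it has the rules of $\mathcal S$ at $(q,\gamma)$, with $\mathrm{push}(\gamma')$ replaced by $\mathrm{push}([f(\tau,\gamma),\gamma'])$.

**Definition 8 (Remove-Adjust procedure).** Start with all entries present. As long as possible, delete a present entry $(\tau,\gamma,q,p)$, where $q\in Q_i$, by one of two operations.

- *Remove* applies if some rule at $(q,\gamma)$ has an offer under $\tau$ that contains no $p'$ with $p'_i\le p_i$.
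- *Adjust* applies if, from state $q$ with the one-symbol stack $[\tau,\gamma]$, the system $\mathcal S_{f,p}$ has neither of the following:
  - (a) an infinite run with payoff $p$ that never pops this symbol;
  - (b) a finite run that ends by popping this symbol, in a state $q'$ with $p\in\tau(q')$.

There are finitely many entries, so the procedure stops. Note that a deletion also changes the symbols that $\mathcal S_{f,p}$ pushes. The invariant in the next proof therefore concerns all over-approximations of the true type of a stack.

**Theorem 9 (Characterization).** For prefix-independent finite-valued gains, the final table $f$ satisfies $X_f=W$. In particular, weak SPE payoffs are computed from the stack by a deterministic automaton with $2^{|Q||P|}$ states.

*Proof.* For a stack $s$, let $\theta(s)$ be the type $q\mapsto W(q,s)$. For the empty word, let it be the empty type. We show that the procedure maintains the following invariant:
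$$\text{for every stack } s\gamma \text{ and every type } \tau\supseteq\theta(s),\qquad f(\tau,\gamma)\supseteq\theta(s\gamma).\tag{I}$$

It holds initially. Assume (I), and let $\tau\supseteq\theta(s)$ and $p\in W(q,s\gamma)$. We must show that $(\tau,\gamma,q,p)$ cannot be deleted.

Consider a rule at $(q,\gamma)$, leading from $(q,s\gamma)$ to $v'$. Its offer under $\tau$ contains $W(v')$. This follows from $\tau\supseteq\theta(s)$ for a pop, from (I) for a skip, and from two applications of (I) for a push. Since $W$ satisfies (G1), Remove does not apply.

Next take a play from $(q,s\gamma)$ given by (G2) for $W$ and $p$. Imitate it in $\mathcal S_{f,p}$, starting from the stack $[\tau,\gamma]$, for as long as $\gamma$ is not popped. Whenever a symbol $[\tau',\gamma']$ stands for an occurrence of $\gamma'$ above a real stack $s'$, we have $\tau'\supseteq\theta(s')$. Indeed, this is true of the first symbol, and (I) preserves it at each push. By (I) again, every head met has its entry for $p$ present, so the imitation never blocks.

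If $\gamma$ is never popped, we obtain a run of kind (a). Otherwise the play reaches some $(q',s)$ with $p\in W(q',s)\subseteq\tau(q')$, and we obtain a run of kind (b). So Adjust does not apply either.

Thus (I) holds for the final table. Induction on $s$ gives $\hat f(s)\supseteq\theta(s)$, that is, $X_f\supseteq W$.

For the converse, it suffices by Proposition 6 to show that $X_f$ is good. Let $p\in X_f(q,s\gamma)$ and $\tau=\hat f(s)$. The entry $(\tau,\gamma,q,p)$ is present and cannot be deleted. The offers under $\tau$ are exactly the sets $X_f(v')$ for the successors $v'$ of $(q,s\gamma)$. This gives (G1).

We prove (G2) by induction on the height of the stack. A run of $\mathcal S_{f,p}$ from $(q,[\tau,\gamma])$ imitates a run of $\mathcal S$ from $(q,s\gamma)$, and each of its symbols records the value of $\hat f$ on the real stack below it. So every configuration at which the real run takes a step is labeled by $p$.

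A run of kind (a) therefore gives (G2). A run of kind (b), which cannot occur when $\gamma=\bot$, leads to a configuration $(q',s)$ with $p\in X_f(q',s)$. We continue it with the play given by the induction hypothesis. The payoff is $p$ by prefix-independence. ∎

**Theorem 10 (Reduction to one player).** For prefix-independent finite-valued gains, the constraint problem can be solved in time $2^{O(|Q||P|)}$ times a polynomial in the size of the game, with an oracle for the payoff problem. All oracle queries use the same states and the same gain functions as the game.

Conversely, the payoff problem reduces to the constraint problem with one additional player, whose gain is constant.

*Proof.* There are $2^{|Q||P|}|\Gamma||Q||P|$ entries, and each is tested at most once between two deletions. Condition (b) is a reachability question. Condition (a) is an instance of the payoff problem, once the first symbol is replaced by a fresh bottom symbol without pop rules. By Theorem 9, it remains to inspect $X_f(q_0,\bot)$.

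For the converse, compute a deterministic automaton for the configurations that have an infinite run, and store its states in the stack symbols as in [15]. If the initial configuration has no infinite run, answer no. Otherwise delete the rules that lead to configurations without an infinite run. The heads left without a rule are unreachable, and we give them a skip. Now give all states to the additional player. Every profile is a weak SPE, so the weak SPE payoffs are the payoffs of the infinite runs. ∎

## 4 The constraint problem with mean payoffs

We first prove decidability for limit gains. We then turn to real-valued mean payoffs.

**Decidability for limit gains.** The following theorem is our main result.

**Theorem 11.** The constraint problem is decidable for pushdown games with limit gains. With NEs or SPEs in place of weak SPEs, it is undecidable, even for two players with the objectives $\mathrm{MP}_w\ge0$ and $\mathrm{MP}_w<0$.

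It rests on a description of the mean payoffs of all runs.

**Proposition 12.** Given a pushdown system, weight functions $w_1,\dots,w_d$ and $S\subseteq Q$, one can compute a first-order formula over $(\mathbb R,+,\times,<)$ that defines
$$\{(\mathrm{MP}_{w_1}(\rho),\dots,\mathrm{MP}_{w_d}(\rho))\mid \rho\text{ is the trace of an infinite run from }(q_0,\bot)\text{ and }\mathrm{Inf}(\rho)=S\}.$$

Total weights of cycles do not suffice to prove this. Let $w(q)=-1$ and $w(r)=1$, and consider the infinite products of the words $q^hr^h$. Each factor has weight 0, yet $\mathrm{MP}_w$ takes every value in $[-1,0]$, depending on how fast $h$ grows. We must therefore control the averages *inside* long procedure calls, in all dimensions at once.

We first pass to context-free languages. A *loop* at a head $(q,\gamma)$ is a run of positive length that starts and ends with this head and never pops its initial top symbol. We omit the last state from its trace. Let $\Lambda\subseteq S^+$ be the set of traces of the loops at $(q,\gamma)$ that only use states of $S$. This language is effectively context-free, and it is closed under concatenation.

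Every infinite run has infinitely many positions whose top symbol is never popped afterwards, and infinitely many of them have the same head. Hence a trace with $\mathrm{Inf}(\rho)=S$ has a suffix in $\Lambda^\omega$ for some reachable head. Conversely, for a reachable head, every word of $\Lambda^\omega$ is a suffix of a trace. Reachable heads are computable, so it suffices to treat one language $\Lambda^\omega$.

The next lemma uses a decomposition of derivation trees familiar from proofs of Parikh's theorem. A *scheme* consists of words $\alpha_0,\dots,\alpha_K$, an index $m\in\{0,\dots,K\}$, and a set of tuples $(\beta_1,\dots,\beta_K)$ of words, called its *fillings*.

**Lemma 13.** One can compute finitely many schemes with the following properties.

1. For every filling and every $M\ge1$, the word $\alpha_0\beta_1^M\alpha_1\cdots\beta_K^M\alpha_K$ is in $\Lambda$.
2. If $uv\in\Lambda$, there are a scheme and a filling such that $uv=\alpha_0\beta_1\alpha_1\cdots\beta_K\alpha_K$ and the cut between $u$ and $v$ lies in the factor $\alpha_m$, possibly at one of its ends.
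3. For each scheme, the tuples of Parikh vectors of its fillings form an effectively semilinear set that is closed under addition.

*Proof.* Take a grammar in Chomsky normal form, without useless nonterminals, for $\{u\bullet v\mid uv\in\Lambda\}$, where $\bullet$ is a new letter. A *context* at a nonterminal $N$ is a possibly trivial derivation $N\Rightarrow^*\beta N\beta'$, with $\beta,\beta'$ terminal words. These words do not contain $\bullet$, since otherwise pumping would produce two markers.

A *skeleton* is a derivation tree from the start symbol in which no nonterminal repeats along a branch. There are finitely many skeletons. Every derivation tree arises from a skeleton by inserting one context at each nonterminal node. To see this, choose a node that has the label of the root and no proper descendant with this label. Take the part of the tree outside its subtree as the context, and repeat the argument on its children.

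Each skeleton gives a scheme. The words $\beta_l$ are the left and right halves of the inserted contexts, in their order of appearance. The words $\alpha_l$ are the pieces of the yield of the skeleton between them. The index $m$ is that of the piece containing $\bullet$, which we erase. This proves 2. Repeating every context $M$ times proves 1.

For 3, write the right halves of contexts over a disjoint copy of the alphabet. The words $\beta\beta'$ of the contexts at $N$ then form a context-free language, so their Parikh image is effectively semilinear. It is closed under addition because contexts compose. The set in 3 is a product of such images. ∎

Fix $\mu\in\mathbb R^d$ and put $w'_a=w_a-\mu_a$ for $1\le a\le d$. For a filling, write $z_l=\beta_1\cdots\beta_l$ for $0\le l\le K$, and $t=|z_m|$. Given $j\le d$ and $\varepsilon>0$, call the filling a *$(j,\varepsilon)$-witness* if
$$t>0,\qquad w'_j(z_m)<\varepsilon t,\qquad w'_a(z_l)>-\varepsilon(|z_l|+t)\quad\text{for all }a\text{ and }l.\tag{1}$$
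Informally, dimension $j$ comes down to its target at the cut, and no dimension falls much below its target anywhere.

**Lemma 14.** Some $\rho\in\Lambda^\omega$ satisfies $\mathrm{Inf}(\rho)=S$ and $\mathrm{MP}_{w_a}(\rho)=\mu_a$ for all $a$ if and only if the following two conditions hold.

- Some word of $\Lambda$ contains every letter of $S$.
- For all $j\le d$ and $\varepsilon>0$, there is a $(j,\varepsilon)$-witness.

*Proof.* Multiplying all the $w'_a$ by the same positive constant changes neither side. So assume $|w'_a(q)|\le1$ for all $a$ and $q$.

($\Rightarrow$) Arbitrarily long prefixes of $\rho$ belong to $\Lambda$, which gives the first condition. Fix $j$ and $\varepsilon$. There is a constant $c$ such that $w'_a(u)\ge-\varepsilon|u|/2-c$ for all $a$ and all prefixes $u$ of $\rho$. There are also arbitrarily long prefixes $u$ with $w'_j(u)\le\varepsilon|u|/2$.

Extend such a prefix $u$ to a prefix $uv\in\Lambda$ of $\rho$, and apply Lemma 13(2). Let $b$ bound $|\alpha_0\cdots\alpha_K|$ over all schemes. Then $z_m$ is obtained from $u$, and each $z_l$ from some prefix of $\rho$, by deleting at most $b$ letters. Therefore
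$$t\ge|u|-b,\qquad w'_j(z_m)\le\tfrac\varepsilon2(t+b)+b,\qquad w'_a(z_l)\ge-\tfrac\varepsilon2(|z_l|+b)-c-b.$$
This implies (1) when $u$ is long enough.

($\Leftarrow$) Let $g\in\Lambda$ contain every letter of $S$, and put $\eta_k=2^{-k}$. A $(1,\eta_k/3)$-witness satisfies $w'_a(z_K)>-\frac23\eta_k|z_K|$ for all $a$, with $|z_K|>0$. Pumping it enough gives a word $u_k\in\Lambda$ with $w'_a(u_k)\ge-\eta_k|u_k|$ for all $a$.

We build words $v_1,v_2,\dots$ of $\Lambda$, each extending the previous one by a word of $\Lambda$, such that
$$w'_a(v_k)\ge-3\eta_{k-1}|v_k|\ \text{ for all }a,\qquad |u_k|\le\eta_{k-1}|v_k|.\tag{2}$$
For $v_1$, take a large power of $u_0$. Given $v_k$, put $\eta=\eta_k$, let $j\equiv k \pmod d$, and take a $(j,\eta^2)$-witness. For a large integer $M$, define
$$v_{k+1}=v_k\;u_k^N\;g\;\alpha_0\beta_1^M\alpha_1\cdots\beta_K^M\alpha_K,\qquad N=\lceil\eta Mt/|u_k|\rceil .$$
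The factor $u_k^N$ is long enough to absorb the error allowed in (1), and short enough to leave the average at the cut almost unchanged. We check this on the prefixes $v$ of $v_{k+1}$ that extend $v_k$. Below, $O(1)$ denotes quantities bounded independently of $M$ and $v$.

If $v$ ends within $u_k^N$, then (2) gives
$$w'_a(v)\ge-3\eta_{k-1}|v_k|-\eta(|v|-|v_k|)-|u_k|\ge-4\eta_{k-1}|v|.\tag{3}$$

Suppose that $v$ ends later. Up to $O(1)$, the length and the weights of its part after $u_k^N$ are $M$ times a convex combination of those of $z_{l-1}$ and $z_l$, for some $l$. Let $\ell$ be this combination of $|z_{l-1}|$ and $|z_l|$. By (1),
$$|v|=\eta Mt+M\ell+O(1),\qquad w'_a(v)\ge-\eta^2Mt-\eta^2M(\ell+t)-O(1).$$
Thus $w'_a(v)\ge-2\eta|v|-O(1)$. Since $|v|\ge\eta Mt$, for large $M$ we obtain
$$w'_a(v)\ge-3\eta|v|.\tag{4}$$

Finally, the prefix $v$ that ends with $\beta_m^M$ satisfies $|v|\ge Mt$ and $w'_j(v)\le\eta Mt+\eta^2Mt+O(1)$. For large $M$ this gives
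$$w'_j(v)\le3\eta|v|.\tag{5}$$

Choose $M$ so that (4) and (5) hold and $|u_{k+1}|\le\eta|v_{k+1}|$. Then (2) holds for $k+1$.

The limit $\rho$ of the words $v_k$ is in $\Lambda^\omega$. It contains $g$ infinitely often, so $\mathrm{Inf}(\rho)=S$. By (3) and (4), $\mathrm{MP}_{w_a}(\rho)\ge\mu_a$ for all $a$. Each $j$ is used infinitely often, so (5) gives the reverse inequalities. ∎

*Proof of Proposition 12.* The first condition of Lemma 14 is decidable and does not depend on $\mu$. For the second, fix a scheme and let $Z$ be its set of Parikh tuples. Let $C$ be the real cone generated by the base vectors and the periods of a semilinear presentation of $Z$. Then $Z\subseteq C$.

Consider the closure of the set of positive multiples of elements of $Z$. It is a convex cone, because $Z$ is closed under addition. It contains every base vector $b$, and also every period $r$, as the limit of $(b+kr)/k$. Hence it equals $C$.

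For fixed $\mu$ and $\varepsilon$, the inequalities (1) are strict, linear and homogeneous in the Parikh tuple. They therefore have a solution in $Z$ if and only if they have one in $C$. The latter is a first-order condition on $\mu$ and $\varepsilon$. Take the disjunction over the schemes, quantify universally over $\varepsilon>0$, and take the conjunction over $j$. Finally, take the disjunction over the reachable heads that satisfy the first condition. ∎

*Proof of Theorem 11.* A run with payoff $p$ exists if and only if, for some $S$, the set of Proposition 12 contains a vector satisfying $\varphi_{p,S}$. This is decidable [19], and Theorem 10 applies.

The second statement is a direct consequence of a result of Chatterjee and Velner [13]: it is undecidable whether player 1 has a winning strategy for $\mathrm{MP}_w\ge0$ in a two-player pushdown game. Their weights are on the rules, and we record the last weight in the state. Give player 2 the complementary objective.

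If player 1 has a winning strategy, every NE has payoff $(1,0)$, and an SPE exists by [21]. Conversely, in an NE with payoff $(1,0)$, the strategy of player 1 is winning. So an NE, or an SPE, with payoff $(1,0)$ exists exactly when player 1 has a winning strategy. ∎

**Real-valued mean payoffs.** We now let each player maximize the mean payoff itself.

**Theorem 15.** Consider pushdown games with $\mathrm{Gain}_i=\mathrm{MP}_{w_i}$ for all $i$.

1. There is an algorithm that takes a game, thresholds $x,y$ and a rational $\varepsilon>0$, and always halts. It answers yes if some weak SPE has a payoff between $x$ and $y$. It answers no if no weak $\varepsilon$-SPE has a payoff between $x-\varepsilon$ and $y+\varepsilon$.
2. The constraint problem is undecidable.

*Proof.* (1) The rounded gains $\varepsilon\lfloor\mathrm{MP}_{w_i}/\varepsilon\rfloor$ are limit gains, since mean payoffs are bounded. Apply Theorem 11 to them, with the thresholds $x-\varepsilon$ and $y$. Rounding is monotone, so a weak SPE of the original game is a weak SPE of the rounded game. Rounding lowers gains by less than $\varepsilon$, so a weak SPE of the rounded game is a weak $\varepsilon$-SPE of the original game. The bounds on the payoffs follow.

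(2) Let $(A_a)_{a\in\Sigma}$ be rational stochastic $N\times N$ matrices, and let $\phi\in\{0,1\}^N$. Define $\lambda(\bot)=\phi$ and $\lambda(sa)=A_a\lambda(s)$. It is undecidable whether $\lambda_1(s)\le1/2$ for some stack $s$. This is the emptiness problem for probabilistic automata [16], with $\phi$ marking the rejecting states.

The players are a player $0$, two *guards* $g_0,g_1$, and players $(j,b)$ for $j\le N$ and $b\in\{0,1\}$. Write $\bar b=1-b$. Unspecified weights are 0, unspecified operations are skips, and unspecified owners are player 0. In a sink $\top$, every player except 0 has weight 1.

The guard $g_b$ owns states $e_{j,b}$. From $e_{j,b}$, he moves either to $\top$ or to a gadget that depends on $j$, $b$ and the top symbol.

- For $\bot$, the gadget is a sink where $(j,b)$ has weight $\phi_j$ and $g_b$ has weight 1.
- For $a\in\Sigma$, it starts with a chain of $N$ states. The $k$-th state belongs to $(k,\bar b)$, who either goes on, or pops and moves to $e_{k,\bar b}$. The chain leads to a complete graph, with self-loops, on states $\xi\in\{0,1\}^N$. At $\xi$, player $(k,\bar b)$ has weight $\xi_k$, player $(j,b)$ has weight $\sum_kA_a(j,k)\xi_k$, and $g_b$ has weight 1.

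We claim that the least gain of $(j,b)$ in $W(e_{j,b},s)$ exists and equals $\lambda_j(s)$. The proof is by induction on $s$.

Consider a weak SPE outcome from $(e_{j,b},s)$. If it ends in $\top$, the gain of $(j,b)$ is $1\ge\lambda_j(s)$. Otherwise it ends in a gadget, where one of the guards gets 0. Every guard who moves along the outcome must get 1, since he could go to $\top$. An outcome that pops meets both guards, so this outcome never pops.

If $s=\bot$, the gain of $(j,b)$ is then $\phi_j$. If $s=s'a$, Proposition 6 and the induction hypothesis show that each $(k,\bar b)$ gets at least $\lambda_k(s')$. Since $\liminf$ is superadditive, $(j,b)$ gets at least $\sum_kA_a(j,k)\lambda_k(s')=\lambda_j(s)$.

This bound is attained. For $s=\bot$, enter the sink of the gadget. For $s=s'a$, cross the chain, and then visit the states $\xi$ so that their average converges to $\lambda(s')\in[0,1]^N$. The guard gets 1. Each $(k,\bar b)$ gets $\lambda_k(s')$, which by induction is also his gain in some weak SPE after popping. In the complete graph only player 0 moves, so every profile there is a weak SPE. Proposition 6(2) applies, and the claim is proved.

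In the initial state $q_0$, player 0 either pushes a letter and stays, or moves to $e_{1,0}$. Player $(1,0)$ has weight 1 in $q_0$. Adding the payoff of pushing forever to every $W(q_0,s)$ gives a good labeling, so these sets are nonempty. By Proposition 6(2) and the claim, some weak SPE gives $(1,0)$ at most $1/2$ if and only if $\lambda_1(s)\le1/2$ for some $s$. ∎

## 5 Complexity for ω-regular objectives

The procedure of Section 3 is doubly exponential in the number of players. We show that this cannot be avoided.

**Theorem 16.** The constraint problem for pushdown games is

- 2EXPTIME-complete for Büchi, Co-Büchi, Parity, Muller, Rabin, and Streett objectives;
- EXPTIME-complete for each of these classes when the number of players is fixed and at least two;
- EXPTIME-complete for Explicit Muller objectives.

**Upper bounds.** To solve the payoff problem, enumerate the sets $S\subseteq Q$ that yield the required payoff. For each, check whether some reachable head has a loop whose set of states is exactly $S$. Recording the visited states in the control turns this into reachability, in time $2^{O(|Q|)}$ times a polynomial.

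Theorem 10 then gives time $2^{O(|Q||P|)}$ times a polynomial. We have $|P|\le2^{|\Pi|}$. For Explicit Muller objectives, given by families $\mathcal F_i\subseteq 2^Q$, we can take $|P|\le1+\sum_i|\mathcal F_i|$, as in [8]. The three upper bounds follow.

**EXPTIME-hardness.** Deciding whether player 1 can force a visit to a given sink in a two-player pushdown game is EXPTIME-hard [24]. Let player 1 win exactly in this sink, and give player 2 a constant gain. Both objectives can be expressed in each of our classes.

On the attractor of the sink, induction on the rank, using (G1) and (G2), shows that player 1 wins in every weak SPE. Outside the attractor, add to $W$ the payoff in which player 1 loses. The resulting labeling is good, because player 1 cannot enter the attractor, player 2 can avoid it, and $W$ is nonempty everywhere. So some weak SPE makes player 1 lose exactly when he cannot force the sink.

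**2EXPTIME-hardness.** We treat Büchi and Co-Büchi objectives together. The other four classes contain Büchi objectives. The idea is that the payoff of a single play can remember an address while the stack is popped.

We reduce from acceptance by an alternating Turing machine that uses $2^m$ tape cells, with $m\geq 1$ polynomial in the input, and whose computations all halt [12]. Each non-final machine configuration has two successors, indexed by $\delta\in\{0,1\}$. The symbol at position $a$ of successor $\delta$ is $g_\delta(t)$, where $t$ is the triple of current symbols at positions $a-1,a,a+1$.

A *cell* consists of an $m$-bit address followed by a triple. A *block* lists cells with addresses $0,\dots,2^m-1$, whose triples overlap correctly and have end markers at both ends. A stack is *well formed* if it has the form $\bot B_0\delta_1B_1\cdots\delta_kB_k$, where the $B_l$ are blocks and $B_0$ encodes the initial machine configuration. This is a conjunction of polynomially many conditions, each checked from the top of the stack by a deterministic automaton of polynomial size. For the addresses, one automaton per bit checks the increments.

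The players are $\exists$, $\forall$, and $(k,b)$ for $k\le m$ and $b\in\{0,1\}$. Unspecified owners are $\exists$. There are two sinks, $\top$ and $\mathrm{nil}$. A *test* pops the stack while running such an automaton. It goes to $\mathrm{nil}$ if the condition holds, and to $\top$ otherwise. The game proceeds in rounds.

1. Player $\exists$ pushes a word of bits and triples. He then announces that the machine configuration is existential, universal, accepting or rejecting.
2. Player $\forall$ has four options. He may test one of the conditions for well-formedness. He may test that the top block contains a machine state of the announced kind. Except in the first round, he may pop any number of cells and *audit* the next cell of the top block; if he exhausts the block, the play goes to $\mathrm{nil}$. Otherwise he proceeds to step 3.
3. The play goes to $\mathrm{nil}$ after "accepting" and to $\top$ after "rejecting". After "existential" player $\exists$ pushes some $\delta$, and after "universal" player $\forall$ does. A new round starts.

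An audit stores the middle symbol $c$ of the audited cell in the state, and pops its address $a=a_1\dots a_m$. After bit $a_k$ is popped, player $(k,a_k)$ may move to $\top$ or let the audit continue. The rest of the block is then popped, together with the symbol $\delta$ below it, which is also stored. Next, $\exists$ pops cells of the previous block and stops at one whose triple $t$ satisfies $g_\delta(t)=c$. If he exhausts the block, the play goes to $\top$.

The audit then enters a cycle that leaves the stack unchanged. For $k=1,\dots,m$ in turn, and forever, $\exists$ chooses a bit $b$ and moves to a state $\ell_{k,b}$ of $\forall$. There, $\forall$ either continues, or tests that bit $k$ of the address of the top cell is $b$. Whenever the stack does not have the expected format, the play goes to $\top$.

The objectives are given by the following sets.

| Player | Büchi set | Co-Büchi set |
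|---|---|---|
| $\exists$ | $Q$ | $\emptyset$ |
| $\forall$ | $\top$ and the states of step 1 | $\mathrm{nil}$ and the states $\ell_{k,b}$ |
| $(k,b)$ | $\top$ and $\ell_{k,b}$ | $\mathrm{nil}$ and $\ell_{k,1-b}$ |

In both versions, $\exists$ always wins, everyone wins in $\top$, and only $\exists$ wins in $\mathrm{nil}$. Player $\forall$ wins if step 1 lasts forever, and loses if the play stays in the cycle of an audit. The game has polynomial size.

Let $U$ be the set of configurations from which some weak SPE makes $\forall$ lose. Since $W$ is nonempty everywhere, Proposition 6 has two consequences. A configuration of $\exists$ is in $U$ if and only if some successor is. A configuration of $\forall$ is in $U$ if and only if all its successors are. In particular, the start of a test is in $U$ exactly when the tested condition holds.

*Claim.* On a well-formed stack, the start of an audit is in $U$ if and only if $c=g_\delta(t_a)$, where $t_a$ is the triple at address $a$ in the previous block.

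Suppose that $c=g_\delta(t_a)$. Consider the play in which nobody leaves the audit, and $\exists$ stops at address $a$ and always chooses $b=a_k$. The only loser who moves along this play is $\forall$. His other moves start tests whose conditions hold. By Proposition 6(2), this play is a weak SPE outcome.

Conversely, take a weak SPE outcome in which $\forall$ loses. It does not end in $\top$, so it meets every player $(k,a_k)$. Each of them could move to $\top$, so each of them wins. The outcome therefore does not end in $\mathrm{nil}$ either. It stays in the cycle, at a cell with some address $a'$ and a triple $t$ with $g_\delta(t)=c$.

Player $\forall$ cannot profit from a test, so $\exists$ always chooses $b=a'_k$. As $(k,a_k)$ wins, we get $a_k=a'_k$ for every $k$. Thus $t=t_a$, which proves the claim.

Now consider the start of a round whose stack is either $\bot$, or a correctly encoded computation followed by some $\delta$. Let $D$ be the next machine configuration. Since $\forall$ wins when step 1 lasts forever, this position is in $U$ if and only if some way of completing step 1 leads to $U$.

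By the tests and the claim, a completion leads to $U$ exactly when the pushed word is the block of $D$, the announcement is correct, and the resulting position at step 3 is in $U$. By induction on the height of the computation tree of $D$, the start of the round is in $U$ if and only if the machine accepts from $D$.

So the machine accepts its input if and only if some weak SPE from the initial configuration makes $\forall$ lose. This completes the proof of Theorem 16. ∎

## 6 Conclusion and future work

For prefix-independent gains with finitely many values, the constraint problem for weak SPEs in pushdown games reduces to a question about single runs. This makes it decidable for combinations of Büchi conditions and mean-payoff thresholds, where the same problem for NEs and SPEs is undecidable. With real-valued mean payoffs the exact problem is undecidable, but it can be solved up to any positive error. For the prefix-independent ω-regular objectives of [8], we have obtained matching complexity bounds.

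Several questions remain. Theorem 11 only establishes decidability, and we do not know the exact complexity for mean-payoff thresholds. The reduction in Theorem 15 uses several stack symbols, so it leaves the case of one-counter games open. It would also be interesting to know whether Theorem 10 extends to higher-order pushdown systems.

## References

[1] D. Abreu, D. Pearce, E. Stacchetti. Toward a theory of discounted repeated games with imperfect monitoring. *Econometrica*, 1990.

[2] R. Alur, A. Degorre, O. Maler, G. Weiss. On omega-languages defined by mean-payoff conditions. FoSSaCS 2009.

[3] A. Bouajjani, J. Esparza, O. Maler. Reachability analysis of pushdown automata: application to model-checking. CONCUR 1997.

[4] L. Bozzelli. Complexity results on branching-time pushdown model checking. *Theoretical Computer Science*, 2007.

[5] L. Brice. The weak negotiation function. arXiv:2611.34442, 2026.

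[6] L. Brice, J.-F. Raskin, M. van den Bogaard. On the complexity of SPEs in parity games. CSL 2022.

[7] L. Brice, J.-F. Raskin, M. van den Bogaard. The complexity of SPEs in mean-payoff games. ICALP 2022.

[8] T. Brihaye, V. Bruyère, A. Goeminne, J.-F. Raskin. Constrained existence problem for weak subgame perfect equilibria with ω-regular Boolean objectives. GandALF 2018, arXiv:1809.03888.

[9] T. Brihaye, V. Bruyère, N. Meunier, J.-F. Raskin. Weak subgame perfect equilibria and their application to quantitative reachability. CSL 2015.

[10] V. Bruyère, C. Grandmont, N. Meunier, J.-F. Raskin. Subgame perfection in graph games with ω-recognizable preference relations. arXiv:2609.22906, 2026.

[11] V. Bruyère, S. Le Roux, A. Pauly, J.-F. Raskin. On the existence of weak subgame perfect equilibria. FoSSaCS 2017.

[12] A. Chandra, D. Kozen, L. Stockmeyer. Alternation. *Journal of the ACM*, 1981.

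[13] K. Chatterjee, Y. Velner. The complexity of mean-payoff pushdown games. *Journal of the ACM*, 2017.

[14] K. Chatterjee, Y. Velner. Hyperplane separation technique for multidimensional mean-payoff games. CONCUR 2013.

[15] J. Esparza, A. Kučera, S. Schwoon. Model checking LTL with regular valuations for pushdown systems. *Information and Computation*, 2003.

[16] H. Gimbert, Y. Oualhadj. Probabilistic automata on finite words: decidable and undecidable problems. ICALP 2010.

[17] A. Goeminne. Constrained existence of weak subgame perfect equilibria in multiplayer Büchi games. *Information Processing Letters*, 2020.

[18] R. Parikh. On context-free languages. *Journal of the ACM*, 1966.

[19] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[20] O. Serre. Note on winning positions on pushdown games with ω-regular conditions. *Information Processing Letters*, 2003.

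[21] M. Ummels. Rational behaviour and strategy construction in infinite multiplayer games. FSTTCS 2006.

[22] M. Ummels. The complexity of Nash equilibria in infinite multiplayer games. FoSSaCS 2008.

[23] Y. Velner. Robust multidimensional mean-payoff games are undecidable. FoSSaCS 2015.

[24] I. Walukiewicz. Pushdown processes: games and model-checking. *Information and Computation*, 2001.
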